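# How many inputs does a neural gas need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that most input dimensions are deleted, the others are rescaled, and the cost function of a neural gas with $K$ codebooks is minimized on the pruned data. We ask how many inputs must be kept if the resulting rankings of the codebooks are to be nearly optimal for the complete data. For an excess cost of at most $\epsilon$ times the variance, $O(\min\{(K/\epsilon)^{3/2},K/\epsilon^2\})$ inputs suffice for every data set and every neighborhood range, and they can be selected in randomized polynomial time. For fixed $K\ge2$ and a fixed positive range, the worst case is $\Theta(\epsilon^{-3/2})$, also for relative error $\epsilon$. The best previous bound was of order $\epsilon^{-2}$. For range zero, i.e. $K$-means, and $\epsilon$ below an absolute constant, our bound is tight in both $K$ and $\epsilon$, while relative error $\epsilon$ requires $\Omega(K/\epsilon^2)$ inputs.

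## 1. Introduction

The neural gas algorithm (NG) [15] represents a data set by $K$ codebooks. Every training point ranks the codebooks by distance and attracts each of them with a strength which decays with the rank. The decay is controlled by a neighborhood range $\lambda$, and the limit $\lambda=0$ is $K$-means clustering. Hammer and Villmann [9] proposed to prune the inputs of this architecture by criteria taken from the architecture itself. One of their criteria is the effect of an input on the minimum of the cost function. Their methods are greedy heuristics and leave open how far pruning can go before this minimum is lost.

Guarantees for pruning are known for $K$-means. Boutsidis et al. [3] obtain constant factor approximations from few rescaled inputs. Cohen et al. [5] reach the factor $1+\epsilon$ with $O(K/\epsilon^2)$ inputs, which is the best published bound we know of. They preserve the cost of all projections of rank at most $K$, and their result carries over to NG by convexity. Principal components [5] and random projections [14] need fewer dimensions, but they combine all inputs and so do not prune any.

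We ask for the number of inputs which is needed to retain just the *minimum* of the NG cost function. The pruned network has to rank the codebooks from the remaining inputs, and its rankings are evaluated on the complete data. Our results are as follows.

- For every $\lambda\ge0$, an excess cost of $\epsilon$ times the variance is achieved with $O(\min\{(K/\epsilon)^{3/2},K/\epsilon^2\})$ inputs. For $\lambda=0$ this is optimal up to an absolute constant, for all $K\ge2$ and $\epsilon\le10^{-7}$.
- For fixed $K\ge2$ and $\lambda>0$, the worst case is $\Theta(\epsilon^{-3/2})$, whether the error is compared with the variance or with the minimum cost. Preserving the cost of *all* rankings still needs $\Omega(\epsilon^{-2})$ inputs.
- For $\lambda=0$ and error relative to the minimum cost, the bound of [5] is optimal. For relative error, neighborhood cooperation therefore lowers the exponent from $2$ to $3/2$.

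The reason for the exponent $3/2$ is that nearly optimal codebooks leave few points undecided between two distant codebooks. If there were many, one could give all of them to one side and gain by moving the codebooks. It is classical that the cell boundaries of an optimal quantizer carry no mass [8]. Quantitative stability has been derived under margin assumptions on the data [12, 13]. We prove a quantitative version which needs no such assumption and covers all ranks.

The selection step uses known tools. It is kernel thinning [7] by the Gram–Schmidt walk [2], as in [4], applied to the input dimensions. We append unit vectors as in [10], and we treat large and small eigenvalues separately as in [4, 5]. The variance is used as a scale for clustering errors in [1].

## 2. The neural gas algorithm

Let $x^1,\dots,x^m\in\mathbb R^n$ be training points, with repetitions allowed. We write $\operatorname{av}$ for the average over them, $V_i$ for the variance of input $i$, and $V=\sum_iV_i$. The letter $C$ denotes absolute constants which may change from line to line.

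Let $K\ge2$. For $0<\lambda<\infty$ the rank weights $p_1>\dots>p_K>0$ are proportional to $\mathrm e^{-r/\lambda}$, $r=1,\dots,K$, and sum to $1$. For $\lambda=0$ they are $1,0,\dots,0$. A *ranking* $H$ assigns to each training point an ordering of the indices $1,\dots,K$. We put $h_a(x)=p_r$ if $a$ has position $r$ in the ordering of $x$. For codebooks $w=(w^1,\dots,w^K)$ let

$$E(H,w)=\operatorname{av}\sum_a h_a(x)\,|x-w^a|^2 .$$

For fixed $w$ this is minimized by ranking according to distance. The minimum is the NG cost function, up to normalization [6, 15].

For fixed $H$ put $N_a=\operatorname{av}h_a$ and $c^a=\operatorname{av}(h_ax)/N_a$. Indices with $N_a=0$ are omitted from all sums. Writing $E(H)=E(H,c)$, we have

$$E(H,w)=E(H)+\sum_aN_a|c^a-w^a|^2,\qquad N_a|c^a-w^a|^2=\frac{|\operatorname{av}(h_a(x)(x-w^a))|^2}{N_a}. \tag{1}$$

This identity holds for arbitrary nonnegative weights $h_a$. Let $E^*=\min_HE(H)$ be the minimum of the NG cost function, and call $\operatorname{ex}(H)=E(H)-E^*$ the *excess* of $H$. Since $h_a\ge p_K$, and since all codebooks may be placed at the mean,

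$$Kp_KV\le E^*\le E(H)\le V. \tag{2}$$

Input weights $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with $\gamma_i\ge0$ replace $x_i$ by $\sqrt{\gamma_i}\,x_i$. Input $i$ is pruned if $\gamma_i=0$. We denote the cost of $H$ on the rescaled data by $E_\Gamma(H)$.

Let $s(K,\lambda,\epsilon)$ be the least number $s$ with the following property: every training set, of any size and dimension, admits $\Gamma$ with at most $s$ nonzero weights such that every minimizer $H$ of $E_\Gamma$ has $\operatorname{ex}(H)\le\epsilon V$. Define $s_{\rm rel}(K,\lambda,\epsilon)$ in the same way with $\epsilon E^*$ in place of $\epsilon V$. By (2), $s\le s_{\rm rel}$. Note that one averaging step turns such a ranking into codebooks $c^a\in\mathbb R^n$ whose NG cost on the complete data is at most $E(H)$.

## 3. Pruning method

We keep $T$ inputs, chosen without reference to $K$ or $\lambda$. The method is most accurate for the rankings with small excess.

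**Theorem 1** *There is a randomized algorithm, polynomial in $m,n,T$, which receives the training set and a power of two $T$ and returns $\Gamma$ with at most $T$ nonzero weights such that the following holds. Let $K\ge2$, $\lambda\ge0$, $V>0$, and put $\eta=KT^{-2/3}$. With probability at least $0.9$, all rankings $H$ satisfy*

$$\frac{|E_\Gamma(H)-E(H)|}{V}\le C\min\left\{\eta^{3/4}\Big(\eta+\frac{\operatorname{ex}(H)}V\Big)^{1/4},\ \sqrt{K/T}\right\}.$$

We prepare the proof with three lemmas. Translate and scale the data so that $\operatorname{av}x=0$ and $V=1$, and delete constant inputs.

Let $Z$ be the matrix with rows $x^l/\sqrt m$. Put $M=ZZ^\top$ and $M_\Gamma=Z\Gamma Z^\top$, so that $\operatorname{tr}M=1$. We identify a function $f$ on the training points with the vector $(f(x^l)/\sqrt m)_l$. Then $|f|^2=\operatorname{av}f^2$ and $Z^\top f=\operatorname{av}(fx)$. The matrix

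$$P_H=\sum_a h_ah_a^\top/N_a$$

has rank at most $K$. It satisfies $0\preceq P_H\preceq \mathrm{Id}$, because $(\operatorname{av}h_af)^2\le N_a\operatorname{av}(h_af^2)$. The rows of $P_HZ$ are $\sum_ah_a(x^l)c^a/\sqrt m$, and (1) with $w=0$ gives

$$E(H)=\operatorname{tr}M-\operatorname{tr}(P_HM),\qquad E_\Gamma(H)=\operatorname{tr}M_\Gamma-\operatorname{tr}(P_HM_\Gamma). \tag{3}$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Three published facts will be used.

(A) Given vectors $b_j$ of length at most $1$, the Gram–Schmidt walk computes in polynomial time random signs $\sigma_j$ with $\mathbb E\exp\langle\theta,\sum_j\sigma_jb_j\rangle\le\exp(20|\theta|^2)$ for all $\theta$ [2].

(B) If $\mathbb E\exp\langle\theta,Y\rangle\le\exp(\nu^2|\theta|^2/2)$ for all $\theta$, then for every linear map $A$ and $t>0$ we have $|AY|\le\nu(\|A\|_F+\sqrt{2t}\,\|A\|)$ with probability at least $1-\mathrm e^{-t}$ [11].

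(C) If a set $Q\subset\mathbb R^n$ satisfies $\mathbb E\sup_{y\in Q}\langle g,y\rangle\le1$ for a standard Gaussian vector $g$, then $Q$ is covered by $\exp(C/r^2)$ balls of radius $r$ with centers in $Q$ (Sudakov's inequality, see [16]).

**Selection:** Let $v_i$ be column $i$ of $Z$, normalized to length $1$, so that $M=\sum_iV_iv_iv_i^\top$. Let $\ell_0$ be the power of two with $nT\le\ell_0<2nT$. Form a list of $\ell_0$ inputs in which the multiplicity of $i$ differs from $V_i\ell_0$ by at most $1$. Then proceed as follows:

> *while the list has length $\ell>T$:*
> - split it into pairs $(i_j,i'_j)$, $j=1,\dots,\ell/2$, and put $B_j=v_{i_j}v_{i_j}^\top-v_{i'_j}v_{i'_j}^\top$;
> - apply (A) to the vectors $(e_j,B_j)/\sqrt3$, where $e_j$ is the $j$th unit vector;
> - keep $i_j$ if $\sigma_j=1$, and keep $i'_j$ otherwise.

The vectors are admissible since $\|B_j\|_F^2\le2$. Finally, let $\gamma_i$ be the multiplicity of $i$ in the last list divided by $TV_i$.

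**Lemma 2** *The matrix $\Delta=M_\Gamma-M$ has trace $0$ and the following properties.*

*(i) For fixed $0\preceq P\preceq\mathrm{Id}$ and $t>0$, we have $|\operatorname{tr}(P\Delta)|\le C(1+\sqrt t\,\|P\|_F)/T$ with probability at least $1-2\mathrm e^{-t}$.*

*(ii) With probability at least $0.95$, we have $\|\Delta\|_F\le C/\sqrt T$ and, for all unit vectors $q$,*

$$|q^\top\Delta q|\le C\Big(\sqrt{q^\top Mq/T}+T^{-2/3}\Big).$$

**Proof:** Let $M_\ell$ be the mean of $v_iv_i^\top$ over the list of length $\ell$. It has trace $1$, and $M_T=M_\Gamma$. The trace norm of $M_{\ell_0}-M$ is at most $n/\ell_0\le1/T$. One round changes $M_\ell$ by

$$D=M_{\ell/2}-M_\ell=\frac1\ell\sum_j\sigma_jB_j,\qquad -M_\ell\preceq D\preceq M_\ell .$$

Conditioned on the earlier rounds, $Y=(\sigma,\ell D)$ satisfies $\mathbb E\exp\langle\theta,Y\rangle\le\exp(60|\theta|^2)$. Since $\sum_{\ell=2T,4T,\dots}\ell^{-2}\le1/(3T^2)$, successive conditioning yields

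$$\mathbb E\exp\big(y\operatorname{tr}(P(M_T-M_{\ell_0}))\big)\le\exp(20y^2\|P\|_F^2/T^2)$$

for all real $y$. Chernoff's bound gives (i).

For (ii), condition again on the earlier rounds and let $\Phi$ be a linear map from the matrices, with the Frobenius norm, to a Euclidean space. Let $A$ project orthogonally onto the subspace of pairs $(y,\sum_jy_jB_j)$ and then apply $\Phi$ to the second component. Then $AY=\ell\,\Phi(D)$ and $\|A\|\le\|\Phi\|$. The map $A$ is also a contraction followed by $y\mapsto\sum_jy_j\Phi(B_j)$, so $\|A\|_F^2\le\sum_j|\Phi(B_j)|^2$. By (B), with probability at least $1-\mathrm e^{-t}$,

$$|\Phi(D)|\le\frac{16}\ell\Big(\big(\textstyle\sum_j|\Phi(B_j)|^2\big)^{1/2}+\sqrt t\,\|\Phi\|\Big). \tag{4}$$

Put $\rho=\ell^{-2/3}$ and $t=10/\rho$, so that $\sqrt t/\ell=\sqrt{10}\,\rho$. With the identity as $\Phi$, (4) gives $\|D\|_F\le C/\sqrt\ell$. With $\Phi(B)=Bq$ we have $\sum_j|B_jq|^2\le2\ell\,q^\top M_\ell q$, and (4) gives

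$$|Dq|\le C\|q\|_\ell,\qquad\text{where }\|q\|_\ell=\sqrt{q^\top M_\ell q/\ell}+\rho|q|. \tag{5}$$

Let $U$ be spanned by the eigenvectors of $M_\ell$ with eigenvalue above $\rho$. Its dimension is at most $1/\rho$. Its unit sphere for the norm $\|\cdot\|_\ell$ therefore has a $1/2$-net with at most $5^{1/\rho}$ elements. If (5) holds on this net, it holds on all of $U$ with twice the constant. The total failure probability is at most $(5^{1/\rho}+1)\mathrm e^{-10/\rho}$ in one round, and less than $0.05$ over all rounds.

Assume that no failure occurs. Summation over the rounds gives $\|\Delta\|_F\le C/\sqrt T$. Write a unit vector as $q=q_1+q_2$ with $q_1\in U$ and $q_2\perp U$. Since $\|q_1\|_\ell\le\|q\|_\ell$,

$$|q^\top Dq|\le2|Dq_1|+q_2^\top M_\ell q_2\le C\Big(\sqrt{q^\top M_\ell q/\ell}+\ell^{-2/3}\Big).$$

Put $\mu=\max_\ell\sqrt{q^\top M_\ell q}$. Summing again, we obtain for every $\ell$

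$$|q^\top(M_\ell-M)q|\le C(\mu T^{-1/2}+T^{-2/3}).$$

The maximizing $\ell$ shows that $\mu\le C(\sqrt{q^\top Mq}+T^{-1/3})$. Inserting this bound for $\ell=T$ proves (ii). □

**Stability:** Next we show that two rankings which are both nearly optimal with the same codebooks reconstruct the data in nearly the same way. This is the only place where optimality is used.

**Lemma 3** *Let $0<\tau\le2$, and assume that $E(H,w)$ and $E(H',w)$ are at most $E^*+\tau$. Then*

$$\operatorname{av}\Big|\sum_a(h_a(x)-h'_a(x))\,w^a\Big|^2\le C\sqrt{K\tau}.$$

**Proof:** The ranking by distance to $w$ also satisfies the hypothesis. By the triangle inequality we may assume that it is $H'$.

Put $\alpha_r=p_r-p_{r+1}$, with $p_{K+1}=0$. Let $A_r(x)$ and $A'_r(x)$ be the sets of the first $r$ indices under $H$ and $H'$. Then

$$h_a(x)=\sum_{r:\,a\in A_r(x)}\alpha_r,\qquad\sum_rr\alpha_r=1 .$$

For each training point $x$ and each $r$, match $A_r(x)\setminus A'_r(x)$ bijectively with $A'_r(x)\setminus A_r(x)$. Call a matched pair $(a,b)$ a *swap* of type $(a,b)$ with mass $\alpha_r/m$, located at $x$. Every swap satisfies $|x-w^b|\le|x-w^a|$.

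Let $n_{ab}$ be the total mass of the swaps of type $(a,b)$, let $\mu_{ab}$ be their center of mass, and put $L_{ab}=|w^a-w^b|$. We disregard types of mass zero. The swaps of one training point have total mass at most $1/m$, so the Cauchy–Schwarz inequality bounds the quantity in the lemma by $\sum n_{ab}L_{ab}^2$.

A difference of two squared distances is affine in $x$. Hence the numbers $g_{ab}=|\mu_{ab}-w^a|^2-|\mu_{ab}-w^b|^2$ are nonnegative, and

$$\sum n_{ab}\,g_{ab}=E(H,w)-E(H',w)\le\tau. \tag{6}$$

Now toss one fair coin for each type. On heads, execute all swaps of this type, i.e. replace $a$ by $b$ in the respective sets $A_r(x)$. The new sets still have size $r$, although they need not be nested. They define weights $\tilde h_a\le h_a+h'_a$.

With these weights, the cost of $w$ is at most $E(H,w)\le E^*+\tau$. The cost of any other codebooks is at least $E^*$, since a set of $r$ codebooks never costs less than the $r$ nearest ones. With $S_a=N_a+N'_a$, identity (1) therefore gives

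$$\sum_a|\operatorname{av}(\tilde h_a(x)(x-w^a))|^2/S_a\le\tau$$

for every outcome of the coins. The vectors in this sum are affine functions of the coins. The coin of type $(a,b)$ changes vector $a$ by $-n_{ab}(\mu_{ab}-w^a)$ and vector $b$ by $n_{ab}(\mu_{ab}-w^b)$. We take expectations and bound second moments from below by variances:

$$\sum n_{ab}^2\left(\frac{|\mu_{ab}-w^a|^2}{S_a}+\frac{|\mu_{ab}-w^b|^2}{S_b}\right)\le4\tau. \tag{7}$$

If $|\mu_{ab}-w^b|\le L_{ab}/4$, then $g_{ab}\ge L_{ab}^2/2$. By (6), these types contribute at most $2\tau$ to $\sum n_{ab}L_{ab}^2$. For the remaining types both distances in (7) exceed $L_{ab}/4$. Summing over them, we get

$$\sum n_{ab}^2L_{ab}^2/\min(S_a,S_b)\le64\tau .$$

Moreover, $\sum_aN_a|w^a|^2\le2\operatorname{av}|x|^2+2E(H,w)\le8$, and likewise for $H'$. Thus

$$\sum_{a,b}\min(S_a,S_b)L_{ab}^2\le4K\sum_aS_a|w^a|^2\le64K .$$

By the Cauchy–Schwarz inequality the remaining types contribute at most $64\sqrt{K\tau}$. Since $\tau\le K$, the lemma follows. □

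**Discretization:** We need a set of candidate codebooks whose size does not depend on $m$ or $n$. Codebooks which represent few, very distant points require some care.

**Lemma 4** *For $0<\delta\le1$ there is a set $W\subset\mathbb R^n$ with $|W|\le\exp(C/\delta)$ and the following property. If $h$ takes values in $[0,1]$, $N=\operatorname{av}h>0$ and $c=\operatorname{av}(hx)/N$, then $N|c-w|^2\le\delta$ for some $w\in W$.*

**Proof:** Put $r=\sqrt\delta/8$, $f=h/\sqrt N$ and $y=\sqrt N\,c=Z^\top f$. Since $|f|\le1$, the vector $y$ lies in the image $Q$ of the unit ball under $Z^\top$. We have $\mathbb E|Zg|\le\|Z\|_F=1$, so (C) covers $Q$ by $\exp(C/\delta)$ balls of radius $r$.

We include $0$ in $W$, which settles the case $|y|\le8r$. Otherwise $y$ lies in a ball whose center $y_0$ satisfies $7r\le|y_0|\le1$. The vector $\varphi=Zy_0/|y_0|$ then has $|\varphi|\le1$ and $\langle\varphi,f\rangle\ge6r$.

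Call an integer $j\ge0$ a *level* of $y_0$ if this situation occurs for some $h$ with $4^{-j-1}<N\le4^{-j}$. Choose one corresponding $f_j$ for each level. Since the functions $h$ are bounded by $1$, we have $\langle f_i,f_j\rangle\le2\cdot2^{-|i-j|}$. For any $J$ distinct levels it follows that

$$(6rJ)^2\le\Big|\sum_jf_j\Big|^2\le5J .$$

Hence $y_0$ has at most $r^{-2}$ levels.

For each center $y_0$ and each of its levels $j$, add the points $kr2^jy_0$ with integers $0\le k\le2/r$ to $W$. The size of $W$ remains at most $\exp(C/\delta)$. Given $h$ at level $j$, some such $k$ satisfies $|\sqrt N\,kr2^j-1|\le r$. The corresponding point $w$ has $|y-\sqrt N\,w|\le2r\le\sqrt\delta$. □

**Proof of Theorem 1:** By (3), the error for $H$ is $|\operatorname{tr}(P_H\Delta)|$. On the event of Lemma 2(ii) it is at most $\sqrt K\,\|\Delta\|_F\le C\sqrt{K/T}$. The error never exceeds $1$, so for the other bound we may assume $\eta\le1$.

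Apply Lemma 4 with $\delta=T^{-2/3}$. It assigns to every ranking a tuple $w\in W^K$ with $\sum_aN_a|c^a-w^a|^2\le\eta$. Among the rankings with the same tuple, choose one of least cost as their representative. There are at most $\exp(CKT^{2/3})$ representatives, and they do not depend on $\Gamma$. Use Lemma 2(i) with $t$ a large multiple of $KT^{2/3}$. With probability at least $0.95$, every representative $H_0$ satisfies

$$|\operatorname{tr}(P_{H_0}\Delta)|\le C\sqrt{KT^{2/3}}\cdot\sqrt K/T=C\eta. \tag{8}$$

Assume that both events occur. Let $H$ have tuple $w$ and representative $H_0$, and put $\tau=\eta+\operatorname{ex}(H)\le2$. By (1), Lemma 3 applies to $H$ and $H_0$. By convexity, $\operatorname{av}|\sum_ah_a(c^a-w^a)|^2\le\eta$, and the same holds for $H_0$. The matrix $B=P_H-P_{H_0}$ therefore satisfies

$$\|BZ\|_F^2\le C(\eta+\sqrt{K\tau})\le C\sqrt{K\tau}.$$

Write $B=\sum_k\beta_kq_kq_k^\top$ with at most $2K$ orthonormal vectors $q_k$ and $|\beta_k|\le1$. Then $\sum_k\beta_k^2\,q_k^\top Mq_k=\|BZ\|_F^2$. Lemma 2(ii) and the Cauchy–Schwarz inequality give

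$$|\operatorname{tr}(B\Delta)|\le C\big(\sqrt{K/T}\,\|BZ\|_F+\eta\big)\le C\big(K^{3/4}T^{-1/2}\tau^{1/4}+\eta\big)\le C\eta^{3/4}\tau^{1/4}.$$

Together with (8), this proves the theorem. □

Training on the pruned data need not be exact for the theorem to be useful.

**Corollary 5** *On the event of Theorem 1, every ranking with $E_\Gamma(H)\le\min E_\Gamma+\zeta V$ satisfies*

$$\operatorname{ex}(H)\le\big(2\zeta+C\min\{KT^{-2/3},\sqrt{K/T}\}\big)V .$$

*Consequently, for all $K\ge2$, $\lambda\ge0$ and $0<\epsilon\le1$,*

$$s(K,\lambda,\epsilon)\le C\min\{(K/\epsilon)^{3/2},\,K/\epsilon^2\},$$

*and for $\lambda>0$ also $s_{\rm rel}(K,\lambda,\epsilon)\le C(p_K\epsilon)^{-3/2}$.*

**Proof:** Put $e=\operatorname{ex}(H)/V$. Apply Theorem 1 to $H$ and to a minimizer of $E$. This gives $e\le\zeta+C\sqrt{K/T}$ and, by Young's inequality,

$$e\le\zeta+C\eta^{3/4}(\eta+e)^{1/4}\le\zeta+C\eta+e/2 .$$

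The bound on $s$ follows with $\zeta=0$, the case $V=0$ being trivial. By (2), $s_{\rm rel}(K,\lambda,\epsilon)\le s(K,\lambda,Kp_K\epsilon)$. □

## 4. Worst case data

We now construct data for which no pruning does better. A ranking *uses only* $I\subset\{1,\dots,n\}$ if training points which agree on $I$ receive the same ordering. If $\Gamma$ is supported on $I$, some minimizer of $E_\Gamma$ uses only $I$: rank optimal codebooks by distance and break ties by index. It thus suffices to bound the excess of all rankings which use only $I$. The lower bounds then apply to any way of processing the remaining inputs.

Rational proportions are realized by repeating points. For independent uniform signs $\xi_i$ we use the standard fourth moment bound $\mathbb E|\sum_iy_i\xi_i|\ge|y|/\sqrt3$.

**Positive range:** Let $u=(1,\dots,1)/\sqrt n$, $0<\delta\le1/2$ and $0<g\le1$. Each of the points $u$ and $-u$ makes up a fraction $(1-\delta)/2$ of the data. The remaining fraction $\delta$, the *cloud*, is uniform on the points $z=g\xi$ with $\xi\in\{-1,1\}^n$.

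**Theorem 6** *For fixed $K\ge2$ and $\lambda>0$, both $s(K,\lambda,\epsilon)$ and $s_{\rm rel}(K,\lambda,\epsilon)$ are $\Theta(\epsilon^{-3/2})$ as $\epsilon\to0$.*

**Proof:** By Corollary 5 it remains to bound $s$ from below. First consider the two points $\pm u$ alone. If they give the weights $\alpha_a$ and $\alpha'_a$ to codebook $a$, the cost is $\sum_a2\alpha_a\alpha'_a/(\alpha_a+\alpha'_a)$. The summand has a positive mixed second derivative. So if both points order two codebooks in the same way, exchanging these codebooks in one ordering strictly lowers the cost.

Hence the optimal rankings are exactly those with opposite orderings. Let $E_0$ be their cost. All other rankings cost at least $E_0+\kappa$, where $\kappa>0$ depends only on $K$ and $\lambda$. Up to relabeling, the optimal codebooks are

$$w^a=\theta_au,\qquad\theta_a=\frac{p_a-p_{K+1-a}}{p_a+p_{K+1-a}},$$

and $\theta_1=-\theta_K>0$.

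Return to the complete data, and let $H$ use only $I$ with $|I|\le n/4$. Every function $h$ on the cloud satisfies $|\mathbb E\,h(z)z|^2\le g^2\,\mathbb E\,h^2$. So every ranking of the cloud alone costs at least $g^2n-Kg^2$. The codebooks $w$, with a constant ordering on the cloud, show that $E^*\le(1-\delta)E_0+\delta(g^2n+1)$. If $H$ does not give opposite orderings to $u$ and $-u$, it follows that

$$\operatorname{ex}(H)\ge\kappa/2-(K+1)\delta. \tag{9}$$

Otherwise relabel so that $u$ has the ordering $1,\dots,K$. Only the cloud contributes to $\operatorname{av}(h_a(x)(x-w^a))$, so this vector has length at most $\delta(g+1)\le2\delta$. By (1),

$$E(H)\ge E(H,w)-4K\delta^2/p_K .$$

On the cloud put $S=\langle\xi,u\rangle$. Let $\sigma=1$ if $H$ places codebook $1$ before codebook $K$, and $\sigma=-1$ otherwise. We have $|z-w^K|^2-|z-w^1|^2=4\theta_1gS$. Wherever $\sigma S<0$, exchanging these two codebooks saves at least $4\omega\theta_1g|S|$, where $\omega=\min_{r<K}(p_r-p_{r+1})$.

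Since $\sigma$ depends only on the signs in $I$, we have $\mathbb E\,\sigma S\le\sqrt{|I|/n}\le1/2$. Therefore

$$\mathbb E\big(|S|\,\mathbf 1_{\sigma S<0}\big)=\tfrac12\big(\mathbb E|S|-\mathbb E\,\sigma S\big)\ge\tfrac12\big(\tfrac1{\sqrt3}-\tfrac12\big)>\tfrac1{28},$$

and

$$\operatorname{ex}(H)\ge\omega\theta_1\delta g/7-4K\delta^2/p_K. \tag{10}$$

Choose a rational $\delta\in[2\sqrt\epsilon,3\sqrt\epsilon]$, and put $g=7(1+4K/p_K)\delta/(\omega\theta_1)$ and $n=\lfloor1/(\delta g^2)\rfloor$. For small $\epsilon$ these parameters are admissible and $V\le2$. Both (9) and (10) then give $\operatorname{ex}(H)\ge\delta^2>\epsilon V$. Hence $s>n/4=\Omega(\epsilon^{-3/2})$. □

The same data show that the dependence on the excess in Theorem 1 cannot be dropped.

**Theorem 7** *Fix $K\ge2$ and $\lambda>0$. For $0<\epsilon\le1/2$ there are data with $V=1$ for which any $\Gamma$ satisfying $|E_\Gamma(H)-E(H)|\le\epsilon$ for all rankings $H$ has $\Omega(\epsilon^{-2})$ nonzero weights.*

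**Proof:** Take $\delta=1/2$, $n\ge\epsilon^{-2}$ and $g=1/\sqrt n$, and let $\Gamma$ have $T$ nonzero weights. A constant ranking shows that the rescaled variance $V_\Gamma=\sum_i\gamma_i/n$ is at least $1/2$.

Given signs $\sigma$ on the training points with $\operatorname{av}\sigma=0$, use the ordering $1,\dots,K$ where $\sigma=1$ and its reverse elsewhere. Then $h_a=N_a(1+\theta_a\sigma)$, and the rescaled cost is

$$V_\Gamma-\vartheta\,|\Gamma^{1/2}\operatorname{av}(\sigma x)|^2 .$$

Here $\vartheta=\sum_aN_a\theta_a^2\in(0,1]$ depends only on $K$ and $\lambda$.

Give the points $\pm u$ the signs $\pm1$. On the cloud let $\sigma(z)$ be the sign of $\langle z,\Gamma u\rangle$, with ties decided by the sign of $z_1$. Compare this ranking with the one in which all signs on the cloud are reversed. Their true costs differ by $\vartheta|\mathbb E\,\sigma\langle z,u\rangle|\le\epsilon$. Their rescaled costs differ by

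$$\vartheta\,\mathbb E|\langle z,\Gamma u\rangle|\ge\frac{\vartheta\,(\sum_i\gamma_i^2)^{1/2}}{\sqrt3\,n}\ge\frac{\vartheta V_\Gamma}{\sqrt{3T}} .$$

This must be at most $3\epsilon$, so $T\ge\vartheta^2/(108\,\epsilon^2)$. □

**Range zero:** Divide $n=K\ell$ inputs into blocks $I_1,\dots,I_K$ of size $\ell$, and let $u^a$ be the indicator vector of $I_a$ divided by $\sqrt\ell$. Each $u^a$ makes up a fraction $\beta=(1-\delta)/K$ of the data. The remaining fraction $\delta$, the cloud, is uniform on the points $u^a+u^b+g\xi$. Here $a<b$, and $\xi$ has entries $\pm1$ on $I_a\cup I_b$ and $0$ elsewhere.

**Theorem 8** *For all $K\ge2$ and $0<\epsilon\le10^{-7}$, with absolute constants,*

$$s(K,0,\epsilon)=\Theta\big(\min\{(K/\epsilon)^{3/2},K/\epsilon^2\}\big),\qquad s_{\rm rel}(K,0,\epsilon)=\Theta(K/\epsilon^2).$$

**Proof:** The first upper bound is Corollary 5. The second is due to Cohen et al. [5, Theorem 15 and Lemma 3]: one can select $O(K/\epsilon^2)$ rescaled inputs such that every optimal clustering of the pruned data is $(1+\epsilon)$-optimal for the complete data.

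For the lower bounds assume $0<\delta\le1/5$ and $50\delta/K\le g\le1/20$. We claim that

$$\operatorname{ex}(H)\ge\delta g/5\quad\text{whenever $H$ uses only $I$ and }|I|\le n/100. \tag{11}$$

For $\lambda=0$ the cost depends only on the partition into at most $K$ nonempty receptive fields $R$. It equals $\operatorname{av}|x|^2-G$, where

$$G=\sum_R|\operatorname{av}(\mathbf 1_Rx)|^2/N_R,\qquad N_R=\operatorname{av}\mathbf 1_R .$$

The codebooks $u^1,\dots,u^K$ show that an optimal partition has

$$G\ge\operatorname{av}\max_a\big(2\langle x,u^a\rangle-1\big)\ge1+\delta g\,\mathbb E|\langle\xi,u^a-u^b\rangle|\ge1+0.8\,\delta g ,$$

where the expectation refers to the cloud points of any one pair $a<b$.

Now let $H$ use only $I$. Write $x=\bar x+z$, where $z=g\xi$ on the cloud and $z=0$ elsewhere. Put $d_R=\operatorname{av}(\mathbf 1_R\bar x)$ and $y_R=\operatorname{av}(\mathbf 1_Rz)$. We bound the three parts of

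$$G=\sum_R\big(|y_R|^2+2\langle d_R,y_R\rangle+|d_R|^2\big)/N_R .$$

First, $\operatorname{av}(zz^\top)=(2\delta g^2/K)\,\mathrm{Id}$. Hence $\sum_R|y_R|^2/N_R\le2\delta g^2\le0.1\,\delta g$.

Second, $d_R/N_R$ is a combination of the $u^a$ with coefficients in $[0,1]$. Let $z_I$ be $z$ with the entries outside $I$ set to zero. The signs outside $I$ do not influence the partition, so $y_R=\operatorname{av}(\mathbf 1_Rz_I)$. The mixed terms therefore sum to at most

$$2\sum_a\operatorname{av}|\langle u^a,z_I\rangle|\le\frac{4\delta g}K\sum_a\sqrt{|I\cap I_a|/\ell}\le4\delta g\sqrt{|I|/n}\le0.4\,\delta g .$$

Third, let $R$ contain $j$ of the points $u^a$, necessarily with all their copies, and cloud points of total mass $\nu$. Then $N_R=j\beta+\nu$. Each pair $a<b$ has cloud mass $\pi=\delta/\binom K2$, and $\pi/\beta\le5\delta/K\le g/10$. Two different pairs share at most one index, so

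$$|d_R|^2\le j\beta^2+2\beta\chi+\nu^2+\nu\pi ,$$

where $\chi$ equals $0$, $\nu$, $\nu+\pi$ and $2\nu$ for $j=0$, $j=1$, $j=2$ and $j\ge3$, respectively. It follows that

$$\frac{|d_R|^2}{N_R}\le\begin{cases}\nu+\pi&\text{if }j=0,\\ \beta+\nu+\nu\pi/\beta&\text{if }j=1,\\ \beta+\nu+\pi&\text{if }j\ge2.\end{cases}$$

Since $\pi\le\beta/2$, each of these is at most $\nu+(1+j)\beta/2+\nu\pi/\beta$. The sum over all fields is at most $\delta+K\beta+\delta\pi/\beta\le1+0.1\,\delta g$.

Altogether $G\le1+0.6\,\delta g$, which proves (11).

To bound $s$, put $\delta_0=\min\{1/5,\sqrt{K\epsilon}\}$. Choose a rational $\delta\in[\delta_0/2,\delta_0]$, $g=50\epsilon/\delta$ and $\ell=\lfloor1/(\delta g^2)\rfloor$. These parameters are admissible, and $V\le1+\delta+2\delta\ell g^2\le4$. By (11), $\operatorname{ex}(H)\ge10\epsilon>\epsilon V$. Hence $s>n/100=\Omega(K\delta_0/\epsilon^2)$, as required.

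To bound $s_{\rm rel}$, choose $g=20\epsilon$, $\ell=\lfloor1/g^2\rfloor$ and a positive rational $\delta\le g/25$. The codebooks $u^a$ give $E^*\le\delta(1+2\ell g^2)\le3\delta$. By (11), $\operatorname{ex}(H)\ge4\epsilon\delta>\epsilon E^*$. Hence $s_{\rm rel}>n/100=\Omega(K/\epsilon^2)$. □

| | excess at most $\epsilon V$ | excess at most $\epsilon E^*$ |
|---|---|---|
| $\lambda=0$, all $K\ge2$ | $\Theta(\min\{(K/\epsilon)^{3/2},K/\epsilon^2\})$ | $\Theta(K/\epsilon^2)$, upper bound from [5] |
| fixed $\lambda>0$ and $K\ge2$ | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-3/2})$ |

Table 1: Worst case number of inputs for small $\epsilon$

## 5. Conclusions

For fixed $K\ge2$ and a fixed positive range, the minimum of the NG cost function survives pruning to $O(\epsilon^{-3/2})$ rescaled inputs, and in general no smaller order suffices. This is less than what is needed to preserve the cost of all rankings. For $K$-means the same saving occurs if the error is compared with the variance and $\epsilon$ is small compared with $1/K$. It disappears for relative error, because heavy clusters of cost zero can hold the codebooks in place while the entire cost comes from undecided points. A positive range excludes this by (2).

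The lower bounds concern networks which rank from the remaining inputs. They do not cover procedures which consult the pruned inputs again to form new rankings. For $\lambda>0$ we have not determined the exact dependence on $K$ and $\lambda$. In particular, the factor $p_K^{-3/2}$ in our bound on $s_{\rm rel}$ grows exponentially in $K/\lambda$, and it remains open where the exponent changes from $3/2$ to $2$ when $\lambda$ and $\epsilon$ tend to zero together.
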